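# On the Shortest Trajectory That Reveals Instability of a Continuous-Time Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a stochastic linear system of dimension $p$ must be observed before stable dynamics can be distinguished from dynamics with an eigenvalue of real part at least $\alpha$. When the dynamics matrix, the initial state and the spectrum of the Gaussian disturbance are unknown, the minimax length of a single trajectory is $(2c_*+o(1))\,p/\alpha$, where $c_*=0.8954\ldots$ solves an explicit equation. For $N$ trajectories, it is $(1+1/N+o(1))\,c_*p/\alpha$. A subspace test attains these lengths with no bound on the norm, the conditioning, the stability margin or the noise level. The same statistic estimates the growth rate uniformly over all dynamics matrices and locates unstable eigenvalues with exponential accuracy. Over horizons $cp/\alpha$ with $c<c_*$, instability can be undetectable even under isotropic white noise, with exponentially many trajectories and feedback inputs of exponentially large energy.

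## I. Introduction

A plant that has lost stability cannot be observed for long, so one wants to learn of the loss from as short a record as possible. This concern motivates the work of Sadeghi Hafshejani and Shirani Faradonbeh [1], who bound the least-squares error for continuous-time systems driven by a white-noise input of magnitude $\kappa$. For unstable dynamics, their bound vanishes only if $\kappa$ grows with time. It leaves open how short a trajectory can be and still reveal instability, and whether stronger inputs can shorten it.

Most of the literature estimates the whole dynamics matrix. Finite-time guarantees are known for non-explosive discrete-time systems [2] and for regular explosive ones [3], [4]. For continuous time, consistency is studied in [5]. Least squares can be inconsistent when an explosive eigenvalue has two independent eigenvectors [4], [6], [7]. Moreover, an accurate matrix need not give accurate eigenvalues: the spectral radius guarantee of [8] is proportional to the $p$-th root of the matrix error.

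Stability has also been studied directly. The closest work is [9], which proposes four tests based on the energy of the state and proves that their errors decay exponentially in the number of trajectories. The admissible thresholds and horizons there depend on the conditioning of the Jordan basis, the stability margin and the noise level. Limits of stability inference for random matrix ensembles are studied in [10]. To our knowledge, neither a horizon that works for all systems nor a matching lower bound was available.

We find this horizon, including its leading constant. It is proportional to the dimension and inversely proportional to the growth rate, and it involves no other property of the system. Repeating the experiment can at best halve it, unless the number of repetitions is exponential in $p$. Inputs of subexponential energy cannot push it below $c_*p/\alpha$ either. Thus, in the worst case, an unstable mode grows by a factor exponential in $p$ before any method can recognize it.

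The main difficulty is that stable systems can imitate unstable ones. The transients of a non-normal stable matrix can follow a growing exponential for a long time. Since the unstable direction is unknown, a test must search over all linear combinations of the state coordinates, and this search can also fit the noise. A net over the combinations incurs the condition number of the data, which has no bound over our class. Finally, losing a factor $C^p$ anywhere in the analysis would change the constant.

We handle this by reducing the noisy problem to a noiseless one. If a combination of the coordinates is close to a growing exponential, then it is also close to a sum of the system's own modes and about $p/N$ sinusoids. The reduction combines Crofton's formula [11] with volume sampling [12], and a Turán-type inequality [13] finishes the argument. The statistic is a variant of MUSIC [14], [15]. One of the lower bounds uses a chain of integrators, a familiar source of hard instances [16], [17].

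Section II states the problem and Section III constructs the test. The results are in Section IV and their proofs in Section V. Section VI gives a numerical example, and the auxiliary lemmas are proved in the appendices.

*Notation and Terminology.* As in [1], $\lambda_{\max}(A)$ is the largest real part of an eigenvalue of $A$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $J_p$ for the $p\times p$ matrix with ones on the superdiagonal and zeros elsewhere. For a positive semidefinite $\Gamma$ with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, let $\tau_j(\Gamma)=(\sum_{l>j}\gamma_l)^{1/2}$. For a polynomial $F(z)=\sum_{l=0}^nF_lz^l$ and $y\in\mathbb C^{n+1}$, let $F[y]=\sum_lF_ly_l$ and $\|F\|^2=\sum_l|F_l|^2$. A complex array is Gaussian if its real and imaginary parts are jointly Gaussian. For a centered vector $\xi$, $\operatorname{Cov}(\xi)=\mathbb E\,\xi\xi^*$. The Chebyshev polynomial of degree $j$ is $\mathsf T_j$.

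## II. Problem Formulation

The state $X_t\in\mathbb R^p$ evolves as
$$dX_t=AX_t\,dt+dM_t. \tag{1}$$
The matrix $A$ is unknown. The driving process $M$ is a centered Gaussian process of unknown law, with continuous paths, stationary increments and $M_0=0$. Integrals against $M$ are defined by integration by parts. The initial state is jointly Gaussian with $M$. It may be deterministic, or it may be correlated with $M$, as happens when a system under colored noise has already been running.

Model (1) covers band-limited and fractional disturbances. It also covers the white-noise model of [1],
$$dX_t=AX_t\,dt+\kappa B\,d\mathbb U_t+C\,d\mathbb W_t, \tag{2}$$
where $\mathbb U,\mathbb W$ are independent Wiener processes and $X_0$ is deterministic.

We observe $N\ge1$ independent trajectories $X^{(1)},\dots,X^{(N)}$ on $[0,T]$. They share $A$ and the law of $M$, while the laws of their initial states may differ. An unstable mode can be seen only if it is excited, so we assume the following.

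**Assumption 1.** Each eigenvalue $\mu$ of $A$ with $\Re\mu>0$ has a left eigenvector $v$, that is, $v^\top A=\mu v^\top$, with two properties. In every trajectory, $v^\top X_0$ is independent of the process $v^\top M$. In at least one trajectory, $v^\top X$ is not almost surely identically zero.

**Remark 1.** The assumption is vacuous if $\lambda_{\max}(A)\le0$. In model (2), it holds whenever $(A,[\kappa B,C])$ is stabilizable, and in particular under the condition $BB^\top\succ0$ of [1]. No lower bound on the strength of the excitation is needed.

Given $\alpha>0$, we test
$$H_0:\ \lambda_{\max}(A)\le0\qquad\text{against}\qquad H_1:\ \lambda_{\max}(A)\ge\alpha .$$
Let $T^*=T^*(p,N,\alpha,\delta)$ be the infimum of the lengths $T$ for which some test, using the complete paths, errs with probability at most $\delta$ on every system (1) in $H_0$ or $H_1$ that satisfies Assumption 1.

## III. Design of the Estimator and the Test

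### A. Exponentials in the Span of a Trajectory

Let $v^\top A=\mu v^\top$ with $\Re\mu>0$. Solving (1) gives the classical forward representation (see, e.g., [6], [7])
$$v^\top X_t=\xi e^{\mu t}-\eta_t,\qquad \eta_t=\int_t^\infty e^{-\mu(t'-t)}\,v^\top dM_{t'},\qquad \xi=v^\top X_0+\eta_0 . \tag{3}$$
The integral converges in mean square because $\mathbb E\|M_t\|^2=O(1+t^2)$, and $\eta$ is stationary. Under Assumption 1, $\xi$ is typically at least as large as $\eta_t$. Hence $e^{\mu t}$ lies close to the span of the coordinates of $X$, whatever the scale of the noise.

### B. Subspace Estimator

Choose an integer $n\ge p$ and set $\Delta=T/n$. For $v\in\mathbb C^p$ and $\mu\in\mathbb C$, put
$$y^{(i)}(v)=\big(v^\top X^{(i)}_{l\Delta}\big)_{l=0}^n,\qquad y(v)=\big(y^{(i)}(v)\big)_{i=1}^N,\qquad e(\mu)=\big(e^{\mu l\Delta}\big)_{l=0}^n .$$
Our statistic is
$$d(\mu)=\min\big\{\|y(v)-\xi\otimes e(\mu)\|:\ v\in\mathbb C^p,\ \xi\in\mathbb C^N,\ \|\xi\|=1\big\}.$$
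For a single trajectory, $d(\mu)^2=\|e(\mu)\|^2-\hat x^*V^\dagger\hat x$, where $V=\sum_lX_{l\Delta}X_{l\Delta}^\top$ and $\hat x=\sum_le^{\mu l\Delta}X_{l\Delta}$.

For $\delta\in(0,1)$, define
$$K=\frac{N(n+1)}{\delta},\qquad \widehat\Lambda=\{\mu:\ \Re\mu\ge0,\ d(\mu)\le16K^2\},\qquad \widehat\lambda=\sup_{\mu\in\widehat\Lambda}\Re\mu .$$
The set $\widehat\Lambda$ always contains $0$. The test declares instability if $\widehat\Lambda$ contains a point with $\Re\mu\ge\alpha$. Nothing about $A$, the noise or the input is used.

## IV. Main Results

For $c>0$, define
$$\Phi(c)=\min_{x\ge0}\big\{c\cosh^2(x/2)-x\big\}=\frac c2+\sqrt{1+\frac{c^2}4}-\operatorname{arsinh}\frac2c .$$
Differentiating, and noting that $\Phi(c)-c\to0$ as $c\to\infty$, we get
$$\Phi(c)=c-\frac12\int_c^\infty\Big(\sqrt{1+4/x^2}-1\Big)dx\ \ge\ c-\frac1c. \tag{4}$$
Thus $\Phi(c)-c$ is increasing, and $\Phi$ has a unique zero $c_*=0.89548\ldots$

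**Theorem 1.** Let $p\to\infty$, and let $N\ge1$ and $\delta\le1/3$ satisfy $\log(N/\delta)=o(p)$. Then
$$T^*=\Big(1+\frac1N+o(1)\Big)\frac{c_*\,p}{\alpha}.$$
The test of Section III with $n=p^2$ attains this length. The lower bound remains valid if $H_0$ is restricted to $\lambda_{\max}(A)<0$.

For a single trajectory, the length is therefore $(1.7909\ldots+o(1))\,p/\alpha$. The upper bound follows from a finite-time guarantee that describes all of $\widehat\Lambda$. Let $\lambda_1,\lambda_2,\dots$ be the roots of the minimal polynomial of $A$, repeated by multiplicity. For $\Re\mu>0$, put
$$\mathcal B(\mu)=\prod_{j:\ \Re\lambda_j>0}\left|\frac{\sinh((\mu-\lambda_j)\Delta/2)}{\sinh((\mu+\bar\lambda_j)\Delta/2)}\right| .$$
Each factor tends to $|\mu-\lambda_j|/|\mu+\bar\lambda_j|$ as $\Delta\to0$. If $\lambda_{\max}(A)\le0$, then $\mathcal B\equiv1$.

**Theorem 2.** Let $s=\alpha T\ge1$, $k=\lceil\sqrt s\,\rceil$, $m=p+\lceil p/N\rceil+k$ and $n\ge m$. Under Assumption 1, the following hold with probability at least $1-\delta$.

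(i) $\widehat\Lambda$ contains every eigenvalue of $A$ with positive real part.

(ii) Every $\mu\in\widehat\Lambda$ with $\Re\mu\ge\alpha$ satisfies
$$\mathcal B(\mu)\le\varepsilon:=(4K)^9\exp\Big(2k+\frac{m^2}{n}-m\,\Phi\Big(\frac sm\Big)\Big).$$

The bound $\varepsilon$ does not depend on the system, and the test has level $\delta$ as soon as $\varepsilon<1$. The theorem also gives a uniform rate for the growth rate $\lambda_+=\max\{\lambda_{\max}(A),0\}$.

**Corollary 1.** There is a universal constant $C_0$ with the following property. Let $D=C_0(p+\log K)/T$ and $n\ge(\lambda_++D)T$. Under Assumption 1, with probability at least $1-\delta$,
$$\lambda_+\le\widehat\lambda\le\lambda_++D .$$

**Remark 2.** Fix the system, $N$ and $\delta$. Fix also a step $\Delta$ for which distinct unstable eigenvalues give distinct $e^{\lambda_j\Delta}$, and let $T\to\infty$. By (4), $\varepsilon=\exp(-\alpha T+O(\sqrt T))$. So every point of $\widehat\Lambda$ with $\Re\mu\ge\alpha$ is within $\exp(-\alpha T/l^*+O(\sqrt T))$ of an unstable eigenvalue, modulo $2\pi i/\Delta$. Here $l^*$ is the size of the largest Jordan block. This includes $A=\alpha I_p$, the standard example in which least squares fails.

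The lower bound in Theorem 1 uses colored noise. The next result shows that the obstruction at $c_*p/\alpha$ is already present for bounded, fully actuated systems under white noise. Consider
$$dX_t=(AX_t+U_t)\,dt+\kappa\,d\mathbb U_t+d\mathbb W_t,\qquad X_0=0, \tag{5}$$
where $\mathbb U,\mathbb W$ are independent standard Wiener processes in $\mathbb R^p$ and $\mathbb U$ is observed. The control $U_t$ may depend causally on all data, including earlier experiments.

**Theorem 3.** For each $c\in(0,c_*)$, there are $a,\eta,p_0>0$ such that the following holds for all $p\ge p_0$ and $\alpha>0$. There are matrices $A_0,A_1$ of norm at most $a\alpha$, with $\lambda_{\max}(A_0)\le-\eta\alpha$ and $\lambda_{\max}(A_1)\ge\alpha$, for which the laws $\mathbb P_0,\mathbb P_1$ of $N$ experiments (5) of length $T=cp/\alpha$ satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\big(N(1+\kappa^2)+\mathcal E\big)e^{-\eta p}.$$
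Here $\mathcal E=\mathbb E_0\sum_i\int_0^T\|U^{(i)}_t\|^2dt$ is the expected control energy under $A_0$.

By Pinsker's inequality, no test does appreciably better than guessing unless $N$, $\kappa$ or $\mathcal E$ is exponential in $p$. The same pair shows that the term $p/T$ in Corollary 1 cannot be improved.

**Remark 3.** Within the white-noise model (2), Theorems 1 and 3 place the minimax length asymptotically between $c_*p/\alpha$ and $(1+1/N)c_*p/\alpha$. This is exact when $N\to\infty$ with $\log N=o(p)$. For fixed $N$, we do not determine the constant in that submodel.

**Remark 4.** For $N=1$, every $p$ and every $\delta\le1/8$, $T^*$ is within universal constant factors of $(p+\log(1/\delta))/\alpha$. The upper bound is (9) below with $n=\lceil s\rceil$. For the lower bound, combine Theorem 3 with the scalar systems $dX_t=\mp\alpha X_tdt+d\mathbb W_t$, $X_0=0$. The divergence of the stable law from the unstable one is at most $\alpha T$, so the Bretagnolle–Huber inequality gives $\delta\ge e^{-\alpha T}/4$.

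## V. Proofs of the Theorems and Auxiliary Lemmas

We first state four lemmas. The first one shows that no unstable eigenvalue is missed.

**Lemma 1.** Under Assumption 1, with probability at least $1-\delta/2$, every eigenvalue $\mu$ with $\Re\mu>0$ satisfies $d(\mu)\le16K^2$.

The second one limits how much of a Gaussian vector can be cancelled by $p$ data-dependent coefficients. Related bounds for jointly Gaussian matrices appear in [18].

**Lemma 2.** Let $Z$ be a centered complex Gaussian matrix with $p$ columns and arbitrary correlations. With the convention $0/0=0$,
$$\mathbb E\sup_{v\in\mathbb C^p}\frac{\tau_p(\operatorname{Cov}(Zv))}{\|Zv\|}\le2p .$$

The third one is the volume sampling bound of [12], written for measures.

**Lemma 3.** Let $\zeta\mapsto a(\zeta)$ be a continuous map from the unit circle to a finite-dimensional Hilbert space. Let $\nu$ be a finite measure on the circle and $\Gamma=\int aa^*d\nu$. For each $j\ge1$, there are at most $j$ points $\zeta_l$ such that
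$$\int\operatorname{dist}\big(a(\zeta),\operatorname{span}_l\,a(\zeta_l)\big)^2\,d\nu(\zeta)\le(j+1)\,\tau_j(\Gamma)^2 .$$

The last one constructs a filter that removes $m$ given modes while retaining growing exponentials. It is a Turán-type estimate; see [13], [19], [20] for such inequalities. Its proof draws on the theory of polynomials with prescribed zeros [21], [22].

**Lemma 4.** Let $1\le m\le n$ and $z_1,\dots,z_m\in\mathbb C$. There is a polynomial $F$ of degree $n$, divisible by $\prod_j(z-z_j)$, such that whenever $\sigma=n\log|z|\ge1$,
$$\frac{|F(z)|}{|z|^n\|F\|}\ge\frac{\exp\big(m\Phi(\sigma/m)-\sigma-m^2/n\big)}{e\,(2n+1)^2}\prod_{|z_j|>1}\frac{|z-z_j|}{|\bar z_jz-1|}.$$

### A. Proof of Theorem 2

Part (i) is Lemma 1. We prove (ii) on an event of probability at least $1-\delta/2$. Write $R=16K^2$ and $m'=m-p=\lceil p/N\rceil+k$.

*Step 1: Filtering makes the trajectory stationary.* Let $q(z)=\prod_j(z-e^{\lambda_j\Delta})$, so that $\deg q\le p$ and $q(e^{A\Delta})=0$. Let $\mathcal F$ be the space of multiples of $q$ of degree at most $n$. Put
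$$\mathcal N=\{y\in\mathbb C^{n+1}:F[y]=0\text{ for all }F\in\mathcal F\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$.

We have
$$X_{(j+l)\Delta}=e^{Al\Delta}X_{j\Delta}+\int_0^{l\Delta}e^{A(l\Delta-t)}dM_{j\Delta+t}.$$
Hence the state cancels in $Y_j=\sum_lq_l\,v^\top X_{(j+l)\Delta}$, and $Y_j$ is a fixed linear functional of the increments of $M$ after time $j\Delta$. So $(Y_j)$ is a centered stationary Gaussian sequence. Let $\nu_v$ be its spectral measure.

For $F=qb\in\mathcal F$, we have $F[y^{(i)}(v)]=\sum_jb_jY_j$, computed in trajectory $i$. Therefore
$$\mathbb E\,\big|F[y^{(i)}(v)]\big|^2=\int|(F/q)(\zeta)|^2\,d\nu_v(\zeta). \tag{6}$$
Let $a(\zeta)\in\mathcal N^\perp$ be the vector with $F[a(\zeta)]=(F/q)(\zeta)$ for all $F\in\mathcal F$. Then $\Pi y^{(i)}(v)$ is centered, and its covariance is $\Gamma_v=\int aa^*d\nu_v$ for every $i$.

*Step 2: Two events.* For $|w|\le1$, let $f(w)=(w^n,\dots,w,1)$. Take an $(e^{-k}/n)$-net $\mathcal W$ of the closed unit disc with $|\mathcal W|\le9n^2e^{2k}$. For $w_0\in\mathcal W$, let $\mathcal T(w_0)$ be the span of $f(w_0),f'(w_0),\dots,f^{(k-1)}(w_0)$. By Taylor's theorem, if $|w|\le 1$ and $|w-w_0|\le e^{-k}/n$, then
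$$\operatorname{dist}(f(w),\mathcal T(w_0))\le\sqrt{n+1}\,e^{-k^2}\le Re^{-s}. \tag{7}$$

Let $\Pi_0$ be the orthogonal projection onto $(\mathcal N+\mathcal T(w_0))^\perp$, and define $Z_{w_0}v=(\Pi_0y^{(i)}(v))_{i=1}^N$. This is a centered Gaussian matrix with $\operatorname{Cov}(Z_{w_0}v)=I_N\otimes\Pi_0\Gamma_v\Pi_0$. The range of $\Pi_0$ has codimension at most $k$ in $\mathcal N^\perp$. So, by eigenvalue interlacing,
$$\tau_p(\operatorname{Cov}(Z_{w_0}v))\ge\tau_{\lceil p/N\rceil}(\Pi_0\Gamma_v\Pi_0)\ge\tau_{m'}(\Gamma_v).$$
Apply Lemma 2, Markov's inequality and a union bound over $\mathcal W$. Since $8p|\mathcal W|/\delta\le72K^3e^{2k}$, with probability at least $1-\delta/4$,
$$\tau_{m'}(\Gamma_v)\le72K^3e^{2k}\,\|Z_{w_0}v\|\qquad\text{for all }v\text{ and all }w_0\in\mathcal W. \tag{8a}$$

Next, the samples of trajectory $i$ are an affine image of a standard Gaussian vector $g^{(i)}\in\mathbb R^{p(n+1)}$. For $F\in\mathcal F$, the variable $F[y^{(i)}(v)]$ is centered, so it is a linear form in $g^{(i)}$. By Markov's inequality, $\sum_i\|g^{(i)}\|^2\le4pK\le4K^2$ with probability at least $1-\delta/4$. On that event, Cauchy–Schwarz and (6) give
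$$\sum_i\big|F[y^{(i)}(v)]\big|^2\le4K^2\int|F[a(\zeta)]|^2d\nu_v(\zeta)\qquad\text{for all }v\text{ and all }F\in\mathcal F. \tag{8b}$$

*Step 3: A filter for each candidate.* Work on the intersection of these two events. Let $\mu\in\widehat\Lambda$ with $\Re\mu\ge\alpha$. Put $z=e^{\mu\Delta}$ and $w=1/z$, so that $f(w)=w^ne(\mu)$ and $|w|^n\le e^{-s}$. By the definition of $\widehat\Lambda$, there are $v$ and a unit vector $\xi$ with
$$\|y(v)-\xi\otimes f(w)\|\le Re^{-s}.$$
Let $w_0$ be a net point closest to $w$. By (7), $\|Z_{w_0}v\|\le2Re^{-s}$. Then (8a) gives
$$\tau_{m'}(\Gamma_v)\le144K^3e^{2k}Re^{-s}.$$

Apply Lemma 3 to $\nu_v$ with $j=m'$, obtaining points $\zeta_l$ on the unit circle. Apply Lemma 4 to the roots of $q$ together with these points, padding the list with zeros so that it has $m$ entries. The resulting $F$ belongs to $\mathcal F$ and satisfies $F[a(\zeta_l)]=0$ for every $l$. Consequently,
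$$\int|F[a(\zeta)]|^2d\nu_v\le(m'+1)\,\tau_{m'}(\Gamma_v)^2\|F\|^2 .$$
Now $F[f(w)]=w^nF(z)$ and $m'+1\le K$. The triangle inequality and (8b) yield
$$\frac{|F(z)|}{|z|^n\|F\|}\le Re^{-s}+2K^{3/2}\tau_{m'}(\Gamma_v)\le289\,K^{9/2}e^{2k}Re^{-s}.$$

Compare this with Lemma 4, where $\sigma=T\,\Re\mu\ge s$. The product in that lemma equals $\mathcal B(\mu)$, and (4) gives $m\Phi(\sigma/m)-\sigma\ge m\Phi(s/m)-s$. Since $2n+1\le2K$,
$$\mathcal B(\mu)\le4e\cdot289\cdot16\,K^{17/2}\exp\big(2k+m^2/n-m\Phi(s/m)\big)\le\varepsilon .\qquad\blacksquare$$

### B. Proof of Corollary 1

Suppose that $n\ge s\ge C_0(p+\log K)$. If $C_0$ is large enough, then $k\le s/100$, $m\le s/10$ and $9\log(4K)\le s/10$. By (4),
$$\log\varepsilon\le9\log(4K)+2k+2m^2/s-s\le-s/2. \tag{9}$$

Apply Theorem 2 with $\alpha=\lambda_++D$. Part (i) and $0\in\widehat\Lambda$ give $\widehat\lambda\ge\lambda_+$. Now let $\Re\mu\ge\alpha$. We use the identity $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$, the fact that $\sinh(x-b)/\sinh(x+b)$ increases in $x>b$, and $\alpha\Delta\le1$. They show that each factor of $\mathcal B(\mu)$ is at least
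$$\frac{\sinh(D\Delta/2)}{\sinh(\alpha\Delta)}\ge\frac{D}{3\alpha}.$$
Hence $\mathcal B(\mu)\ge\exp(-3p\alpha/D)\ge\exp(-3s/C_0)>\varepsilon$, provided that $C_0>6$. By part (ii), $\mu\notin\widehat\Lambda$. $\blacksquare$

### C. Proof of Theorem 1

Fix $c>0$ and let $s=\alpha T=c(1+1/N)p$.

**Upper bound.** Let $c>c_*$ and $n=p^2$. In Theorem 2 we have $k=O(\sqrt p)$, $s/m\to c$, $m^2/n=O(1)$ and $\log K=o(p)$. Since $\Phi(c)>0$, it follows that $\varepsilon\to0$. Under $H_0$, $\mathcal B\equiv1$, so part (ii) excludes an alarm. Under $H_1$, part (i) forces one. Both conclusions hold with probability at least $1-\delta$.

**Lower bound.** Let $c<c_*$, and rescale time so that $T=1$ and $\alpha=s$. Put $r=\lfloor(p-1)/(2N)\rfloor$ and, in this part, $m=p+2r$. Again $s/m\to c$. Write $\|\psi\|_{C^1}$ for the maximum of $|\psi|$ and $|\psi'|$ on $[0,1]$.

*Step 1: Stable modes and sinusoids imitate $e^{st}$.* For any $x>0$, Bernstein's estimate bounds the coefficient of $\mathsf T_j(2t-1)$ in the Chebyshev expansion of $e^{st}$ by $2\exp(s\cosh^2(x/2)-jx)$. Also, $\|\mathsf T_j(2t-1)\|_{C^1}\le1+2j^2$. Take for $x$ the minimizer in $\Phi(s/m)$ and truncate the expansion. This gives a real polynomial $P$ of degree less than $m$ with
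$$\|e^{st}-P\|_{C^1}\le\rho,\qquad\rho=O\big(m^2e^{m\Phi(s/m)}\big).$$
Since $\Phi(c)<0$, $\rho$ is exponentially small in $p$.

For $\omega>0$, let $\varphi$ solve
$$(\partial_t+\omega)^p\prod_{j=1}^r(\partial_t^2+j^2\omega^2)\,\varphi=0,$$
with the same derivatives of orders $0,\dots,m-1$ at $t=0$ as $P$. As $\omega\to0$, continuous dependence on the coefficients gives $\varphi\to P$ in $C^1$. Fix $\omega$ with $\|e^{st}-\varphi\|_{C^1}\le2\rho$.

Write $\varphi=f_1+h$. Here $f_1$ is $e^{-\omega t}$ times a polynomial of degree less than $p$, and $h$ belongs to $\mathcal U=\operatorname{span}\{\cos j\omega t,\ \sin j\omega t:1\le j\le r\}$. Define
$$A_0=J_p-\omega I_p,\qquad A_1=\operatorname{diag}\big(s,\ J_{p-1}-\omega I_{p-1}\big).$$
There is an $\mathbb R^{p-1}$-valued function $f_-$ such that $(f_1,f_-)$ solves $\dot x=A_0x$. Then $(e^{st},f_-)$ solves $\dot x=A_1x$.

*Step 2: Two families of systems.* For each trajectory, draw the following independently:

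- a stationary process $Y$ with $dY_t=-Y_tdt+\sqrt2\,d\mathbb W_t$;
- a standard normal variable $\gamma$;
- a vector $G$ of $p-1$ independent elements of $\mathcal U$ with independent standard normal coefficients.

The process $G$ is stationary. Put $\xi=\gamma-Y_0$. For $b>0$ and $\theta\in\mathbb R^{p-1}$, define
$$X_-=bG+\xi f_-,\qquad X^{0}=\big(Y+\xi f_1+\theta^\top X_-,\ X_-\big),\qquad X^{1}=\big(Y+\xi e^{st}+\theta^\top X_-,\ X_-\big).$$

When $\theta=0$, each $X^\ell$ is the stationary process $S=(Y,bG)$ plus a solution of $\dot x=A_\ell x$. So it satisfies (1) with $M_t=S_t-S_0-A_\ell\int_0^tS_{t'}dt'$. For $\ell=1$, the unstable coordinate starts at $\gamma$, which is independent of $Y$. Thus Assumption 1 holds. A general $\theta$ is a linear change of coordinates. Hence, for all $b$ and $\theta$, the system $X^0$ is stable and $X^1$ is an admissible system in $H_1$.

*Step 3: The mixtures are indistinguishable.* Draw one $\theta\sim\mathcal N(0,I_{p-1})$, shared by all trajectories. Condition on $(\xi^{(i)},G^{(i)})_{i\le N}$, which fixes every $X_-^{(i)}$. Since $2rN\le p-1$, almost surely there is $\beta\in\mathbb R^{p-1}$, not depending on $b$, with $\beta^\top G^{(i)}=\xi^{(i)}h$ for all $i$. Then
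$$\xi^{(i)}(e^{st}-f_1)=b^{-1}\beta^\top X_-^{(i)}+\xi^{(i)}\psi,\qquad\psi=e^{st}-\varphi-b^{-1}\beta^\top f_- .$$
So the data under the alternative are the data under the null with $\theta$ shifted by $\beta/b$ and each $Y^{(i)}$ shifted by $\xi^{(i)}\psi$.

Given $\xi$, the process $Y$ has the same dynamics and a Gaussian initial value of variance $1/2$. By the Cameron–Martin formula, shifting it by $\psi$ has divergence
$$\psi(0)^2+\tfrac14\int_0^1(\psi'+\psi)^2dt\le2\|\psi\|_{C^1}^2 .$$
The conditional divergence between the two mixtures is therefore at most
$$\frac{\|\beta\|^2}{2b^2}+2\|\psi\|_{C^1}^2\sum_i(\xi^{(i)})^2 .$$
Let $b\to\infty$. By Pinsker's inequality and bounded convergence, the total variation distance between the mixtures has limit superior at most $2\rho\sqrt{2N}$. This tends to zero as $p\to\infty$. A test with errors at most $1/3$ for every $\theta$ would force the distance to be at least $1/3$. $\blacksquare$

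### D. Proof of Theorem 3

Rescale time and state so that $T=1$ and $\alpha=cp$. This preserves the form of (5) and the energy $\mathcal E$. Fix $c'\in(c,c_*)$, and put $\alpha'=c'(p-1)$ and $\phi=-\Phi(c')>0$. For large $p$, $\alpha'-\alpha$ is at least a fixed positive multiple of $\alpha$.

Let $P(t)=\mathsf T_{p-1}(2t-1)$, and let $x$ be the minimizer in $\Phi(c')$. On $[0,1]$ we have $P\ge-1$. On $[1,\infty)$, $P$ is positive and increasing, and $P(\cosh^2(x/2))\ge e^{(p-1)x}/2$. Hence, for large $p$,
$$I:=\int_0^\infty e^{-\alpha't}P(t)\,dt\ge\frac1{\alpha'}\Big(\frac{e^{(p-1)\phi}}2-1\Big)\ge\frac{e^{(p-1)\phi}}{4\alpha'} .$$
Put $h=P/I$. Its Laplace transform satisfies $\hat h(\alpha')=1$.

Recall that $|\mathsf T_j(z)|\le|z+\sqrt{z^2-1}|^j$, with the branch of modulus at least one. So there is $r>0$, depending only on $c'$, such that $|P|\le e^{(p-1)\phi/2}$ within complex distance $r$ of $[0,1]$. Put $g=p/r$. Cauchy's estimate and $j!\le p^j$ give
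$$|h^{(j)}(t)|/g^j\le\vartheta:=4\alpha'e^{-(p-1)\phi/2}\qquad(0\le t\le1,\ 0\le j<p).$$

Let $e_1,\dots,e_p$ be the standard basis. Define $\theta\in\mathbb R^p$ by $\theta_{p-j}=h^{(j)}(0)/g^j$, and set
$$A_0=gJ_p-(\alpha'-\alpha)I_p,\qquad A_1=A_0+e_p\theta^\top .$$
Both matrices have norm $O(\alpha)$, and $\lambda_{\max}(A_0)=-(\alpha'-\alpha)$. By construction, $\theta^\top e^{gJ_pt}e_{p-j}=h^{(j)}(t)/g^j$. This has two consequences:

- We have $\det(zI_p-gJ_p-e_p\theta^\top)=z^p(1-\hat h(z))$, which vanishes at $z=\alpha'$. So $\alpha$ is an eigenvalue of $A_1$.
- We have $\|\theta^\top e^{A_0t}\|\le\sqrt p\,\vartheta$ on $[0,1]$.

Under $A_0$,
$$\theta^\top X_t=\int_0^t\theta^\top e^{A_0(t-t')}\big(U_{t'}dt'+\kappa\,d\mathbb U_{t'}+d\mathbb W_{t'}\big).$$
By Cauchy–Schwarz and the Itô isometry,
$$\mathbb E_0(\theta^\top X_t)^2\le2p\vartheta^2\Big(1+\kappa^2+\mathbb E_0\int_0^1\|U_{t'}\|^2dt'\Big).$$
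Girsanov's theorem, applied to the successive experiments, now gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac12\sum_i\mathbb E_0\int_0^1(\theta^\top X^{(i)}_t)^2dt\le p\vartheta^2\big(N(1+\kappa^2)+\mathcal E\big).$$
Since $p\vartheta^2\le e^{-\phi p/2}$ for large $p$, the theorem follows. $\blacksquare$

## VI. Numerical Illustrations

The numbers in this section come from the formulas above; no simulation is involved. The limiting values of $\alpha T^*/p$ are as follows.

| $N$ | $1$ | $2$ | $10$ | $N\to\infty$, $\log N=o(p)$ |
|---|---|---|---|---|
| $\alpha T^*/p$ | $1.791$ | $1.343$ | $0.985$ | $0.895$ |

The obstruction is already severe in moderate dimensions. In (5), take $p=100$, $U=0$, $\kappa=0$ and $T=30$, and let
$$A_0=10J_{100}-0.1I_{100},\qquad A_1=A_0+10^{-99}e_{100}e_1^\top .$$
Then $\lambda_{\max}(A_0)=-0.1$ and $\lambda_{\max}(A_1)=0.9$. The unstable mode of $A_1$ grows by a factor $e^{27}>10^{11}$ during the experiment. However, every entry of $10^{-99}e_1^\top e^{A_0t}$ is at most $30^{99}/99!<2\times10^{-10}$ on $[0,30]$. The Girsanov computation of Section V-D then bounds the divergence per trajectory by $10^{-15}$. Even with $10^{12}$ trajectories, the two error probabilities of any test sum to more than $0.97$.

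## VII. Conclusion and Future Work

We determined the shortest observation time that separates stable from unstable linear dynamics. In the constant $(1+1/N)c_*$, the first term accounts for the $p$ modes of the system. The second accounts for the $p/N$ sinusoids that a search for the unstable direction can extract from the noise. Beyond this time, one statistic detects instability, estimates its rate and locates the unstable eigenvalues for every dynamics matrix.

Three questions remain open. The first is the exact constant for a single trajectory under white noise, which lies in $[c_*,2c_*]$. The second is the extension to non-Gaussian disturbances. The third is a numerically stable computation of $\widehat\Lambda$, since our guarantees assume exact arithmetic.

## References

[1] R. Sadeghi Hafshejani and M. K. Shirani Faradonbeh, "On the effect of instability on learning continuous-time linear control systems," arXiv:2409.11327, 2024.

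[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[3] M. K. Shirani Faradonbeh, A. Tewari, and G. Michailidis, "Finite time identification in unstable linear systems," *Automatica*, vol. 96, 2018.

[4] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

[5] G. K. Basak and P. Lee, "Asymptotic properties of an estimator of the drift coefficients of multidimensional Ornstein–Uhlenbeck processes that are not necessarily stable," arXiv:0805.4535, 2008.

[6] B. Nielsen, "Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination," Nuffield College working paper, 2008.

[7] P. C. B. Phillips and T. Magdalinos, "Inconsistent VAR regression with common explosive roots," *Econometric Theory*, vol. 29, 2013.

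[8] L. Xu, B. Guo, and G. Ferrari-Trecate, "Finite-sample-based spectral radius estimation and stabilizability test for networked control systems," arXiv:2103.02553, 2021.

[9] R. Sadeghi Hafshejani and M. K. Shirani Faradonbeh, "A comprehensive analysis of learning-based control policies for stochastic continuous-time systems," arXiv:2612.02657, 2026.

[10] M. Costa, K. Hoshisashi, F. Morone, T. Rogers, and P. Barucca, "Fundamental limits of stability inference in high-dimensional complex systems," arXiv:2606.23644, 2026.

[11] A. Edelman and E. Kostlan, "How many zeros of a random polynomial are real?" *Bull. Amer. Math. Soc.*, vol. 32, 1995.

[12] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

[13] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

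[14] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[15] W. Liao and A. Fannjiang, "MUSIC for single-snapshot spectral estimation: Stability and super-resolution," arXiv:1404.1484, 2014.

[16] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," *IEEE CDC*, 2021.

[17] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[18] Z. Nie, "Matrix anti-concentration inequalities with applications," arXiv:2111.05553, 2021.

[19] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[20] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

[21] M. Lachance, E. B. Saff, and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, vol. 168, 1979.

[22] V. Totik and P. Varjú, "Polynomials with prescribed zeros and small norm," *Acta Sci. Math. (Szeged)*, vol. 73, 2007.

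## VIII. Appendices

### A. Proof of Lemma 1

Fix an unstable eigenvalue $\mu$ and the vector $v$ of Assumption 1. Sampling (3) gives $y(v)=\xi\otimes e(\mu)-\eta$. Here $\xi\in\mathbb C^N$, and each of the $N(n+1)$ entries of $\eta$ has the same second moment $\sigma^2$. Thus $d(\mu)\le\|\eta\|/\|\xi\|$ whenever $\xi\ne0$.

If $\sigma=0$, then $\eta=0$, and Assumption 1 gives $\xi\neq0$ almost surely. So $d(\mu)=0$.

Let $\sigma>0$. By Markov's inequality,
$$\mathbb P(\|\eta\|>2K\sigma)\le\frac{N(n+1)}{4K^2}\le\frac1{4K}.$$
In the first trajectory, the real or the imaginary part of $\eta_0$ has variance at least $\sigma^2/2$, and $\eta_0$ is independent of $v^\top X_0$. The Gaussian density bound therefore gives
$$\mathbb P\big(|\xi_1|\le\sigma/(8K)\big)\le\frac1{4K}.$$
So $d(\mu)\le16K^2$ except with probability $1/(2K)\le\delta/(2p)$. A union bound over the eigenvalues completes the proof. $\blacksquare$

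### B. Proof of Lemma 2

We use Crofton's formula [11]. It states that the length of a smooth curve on the unit sphere of a real Euclidean space equals $\pi$ times the expected number of parameter values at which the curve meets a uniformly random hyperplane through the origin.

Let $Z'$ be an independent copy of $Z$. For $\epsilon>0$, put
$$Z_\theta=\begin{bmatrix}Z\cos\theta+Z'\sin\theta\\ \epsilon I_p\end{bmatrix},\qquad0\le\theta<2\pi .$$
Let $\Psi(\theta)\ne0$ be the exterior product of the columns of $Z_\theta$, and let $u=\Psi/\|\Psi\|$. The real and imaginary parts of the coordinates of $\Psi$ are trigonometric polynomials of degree at most $p$. So $u$ meets almost every real hyperplane at most $2p$ times, and its length is at most $2\pi p$. The law of $(Z_\theta,\dot Z_\theta)$ does not depend on $\theta$. Hence $\mathbb E\|\dot u(0)\|\le p$.

Let $P^\perp$ be the orthogonal projection onto the complement of the range of $Z_0$. Choose a basis of $\mathbb C^p$ in which the columns of $Z_0$ are orthonormal. The product rule then shows that the component of $\dot\Psi(0)/\|\Psi(0)\|$ orthogonal to $\mathbb C\Psi(0)$ has norm $\|P^\perp\dot Z_0(Z_0^*Z_0)^{-1/2}\|_F$. Consequently, for every $v\ne0$,
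$$\|\dot u(0)\|\ge\frac{\|P^\perp\dot Z_0v\|}{\|Z_0v\|}.$$

Condition on $Z$. The vector $P^\perp\dot Z_0v$ is centered Gaussian. Since $P^\perp$ removes only $p$ dimensions, its expected squared norm is at least $\tau_p(\operatorname{Cov}(Zv))^2$.

Every centered Gaussian vector $G$ satisfies $\mathbb E\|G\|\ge\sqrt{2/\pi}\,(\mathbb E\|G\|^2)^{1/2}$. Indeed, after diagonalizing and normalizing, this follows from $(\sum a_ig_i^2)^{1/2}\ge\sum a_i|g_i|$ for weights $a_i\ge0$ with sum one. Therefore
$$\sup_{v\ne0}\frac{\tau_p(\operatorname{Cov}(Zv))}{(\|Zv\|^2+\epsilon^2\|v\|^2)^{1/2}}\le\sqrt{\pi/2}\ \mathbb E\big[\|\dot u(0)\|\ \big|\ Z\big].$$
Take expectations and let $\epsilon\downarrow0$, using monotone convergence. $\blacksquare$

### C. Proof of Lemma 3

If $\operatorname{rank}\Gamma\le j$, choose points of the support of $\nu$ whose vectors span the range of $\Gamma$.

Otherwise, let $G_j$ be the Gram determinant of $a(\zeta_1),\dots,a(\zeta_j)$. Let $E_j>0$ be the $j$-th elementary symmetric function of the eigenvalues of $\Gamma$. The Cauchy–Binet formula gives $\int G_j\,d\nu^{\otimes j}=j!\,E_j$. Moreover,
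$$G_{j+1}=G_j\operatorname{dist}\big(a(\zeta_{j+1}),\operatorname{span}_{l\le j}a(\zeta_l)\big)^2 .$$
So, if $(\zeta_1,\dots,\zeta_j)$ is drawn with density proportional to $G_j$, the integral in the lemma has mean $(j+1)E_{j+1}/E_j$. Every set of $j+1$ indices has its largest element above $j$, which gives $E_{j+1}\le E_j\,\tau_j(\Gamma)^2$. Some choice of points is at least as good as the mean. $\blacksquare$

### D. Proof of Lemma 4

It suffices to treat the case where all $|z_j|\le1$. In general, replace each $z_j$ outside the closed disc by $1/\bar z_j$, and multiply the resulting polynomial by $\prod_{|z_j|>1}(z-z_j)/(\bar z_jz-1)$. This product has modulus one on the unit circle, so $\|F\|$ is unchanged.

*Step 1: A potential with one prescribed zero.* Put $a=n/m\ge1$. For $|w|<1$, define
$$\zeta(w)=\frac{1+w}{1-w},\qquad H(w)=\sqrt{a^2-1+\zeta(w)^2},\qquad u(w)=\Re\int_0^w\frac{a-H(t)}{2t}\,dt,$$
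using the principal root. Since $\Re\zeta>0$, the function $H$ is analytic with $\Re H>0$ and $H(0)=a$. Also, $H(w)^2=a^2+4w/(1-w)^2$.

On the upper half-disc, $\zeta$ lies in the first quadrant, and hence so does $H$. Thus $\partial_\theta u(re^{i\theta})=\tfrac12\Im H(re^{i\theta})\ge0$ for $0\le\theta\le\pi$. Since $u(\bar w)=u(w)$, it follows that $u(|w|)\le u(w)\le u(-|w|)$.

For $0<t<1$, we have $0\le a-H(-t)\le4t/(a(1+t)^2)$. Integrating gives
$$u(w)\le1/a\qquad(|w|<1). \tag{10}$$
Next, $H(t)\ge a$ on $[0,1)$, so $u$ decreases there. For $t=e^{-x/a}$, we have $4t/(1-t)^2=\sinh^{-2}(x/2a)\le4a^2/x^2$, and so $H(t)\le a\sqrt{1+4/x^2}$. By this substitution and (4),
$$u(w)\ge\Phi(c)-c\qquad(|w|\le e^{-c/a}). \tag{11}$$

*Step 2: Superposition.* The function $H-\zeta=(a^2-1)/(H+\zeta)$ has nonnegative real part. Hence so does $\sum_j(H-\zeta)(z_jw)$, whose value at $0$ is $n-m$. By Herglotz's theorem, there is a positive measure $\nu$ on $[0,2\pi)$, of mass $n-m$, such that
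$$\sum_j(H-\zeta)(z_jw)=\int\zeta(e^{i\theta}w)\,d\nu(\theta).$$
Integrating this identity with the help of $w\,\partial_w\log(1-bw)=(1-\zeta(bw))/2$ gives
$$\sum_ju(z_jw)=\sum_j\log|1-z_jw|+\int\log|1-e^{i\theta}w|\,d\nu(\theta).$$

*Step 3: Discretization.* For $l=1,\dots,n-m$, let $\theta_l=\inf\{\theta:\nu([0,\theta])\ge l-\tfrac12\}$, and put
$$P(w)=\prod_{j=1}^m(1-z_jw)\prod_{l=1}^{n-m}(1-e^{i\theta_l}w).$$
The measures $\nu$ and $\sum_l\delta_{\theta_l}$ have equal masses, and their distribution functions differ by at most $1/2$. The total variation of $\theta\mapsto\log|1-e^{i\theta}w|$ is $2\log\frac{1+|w|}{1-|w|}$. So, for $|w|\le e^{-1/n}$, integration by parts gives
$$\Big|\log|P(w)|-\sum_ju(z_jw)\Big|\le\log\coth\frac1{2n}\le\log(2n+1). \tag{12}$$

Let $F(z)=z^nP(1/z)$. It has degree $n$ and is divisible by $\prod_j(z-z_j)$. By Parseval's identity, (10) and (12),
$$\|F\|=\|P\|\le e\max_{|w|=e^{-1/n}}|P(w)|\le e\,(2n+1)\,e^{m^2/n}.$$
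If $|z|=e^{\sigma/n}$ with $\sigma\ge1$, then (11) with $c=\sigma/m$ and (12) give
$$\frac{|F(z)|}{|z|^n}=|P(1/z)|\ge\frac{\exp\big(m\Phi(\sigma/m)-\sigma\big)}{2n+1}.$$
Dividing the last two bounds proves the lemma. $\blacksquare$
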